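\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Efficiency of Shadow-Based\\ Sequential Changepoint Detection via Geometric Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the detection delay of shadow-based sequential changepoint e-detection (eSCD), a protocol due to Zecchin, Simeone and Ramdas. Their main theorem states that, under sublinear strongly adaptive regret, the worst-case expected delay is asymptotic to $\log(1/\alpha)/D^*$, where $1/\alpha$ is the alarm threshold and $D^*$ is the best log-growth rate of a constant bet. We give a one-page proof that uses only the inequality $e^y\le 1+y+y^2$ and two geometric series. One series gives the upper bound. The other gives the matching lower bound, which the original argument does not address. The proof requires small regret only on intervals of length at least $\log(1/\alpha)/D^*$. Separately, we show that a regret bound that grows with the horizon does not suffice for the worst-case statement, and that periodic restarts remedy this.
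\end{abstract}

\section{Introduction}
\subsection{Motivation}
A sequential changepoint detector should react soon after a data stream changes, and should rarely react before. Zecchin, Simeone and Ramdas \cite{ZSR} consider streams of quantum states in which a change makes the mean of some observable positive. Their protocol, eSCD, estimates the observables with classical shadows \cite{HKP}, bets on the estimates, and raises an alarm when the accumulated capital reaches $1/\alpha$. Their main result \cite[Theorem 2]{ZSR} identifies the first-order worst-case delay of eSCD as $\alpha\to0$.

The proof in \cite{ZSR} compares the capital with that of the exactly optimal constant bet. It introduces a surrogate mixture and splits a sum of tail probabilities into three parts. These are handled by the numeraire property of the optimal bet \cite{PZS}, by the regret bound, and by a Chebyshev--Nemirovski inequality \cite{WSJ}. A further argument concerns the moments of the optimal log-increment. The outcome is the upper half of the stated limit.

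In this note, both halves follow from one observation. After discounting at a rate slightly above $D^*$, a small positive power of \emph{any} capital process decays geometrically in mean. After discounting at a rate slightly below $D^*$, so does a small negative power of the capital of \emph{one} good constant bet. Summing over time gives two integrable random variables, which bound the alarm time from either side on every sample path.

\subsection{Related Work}
The worst-case delay criterion is due to Lorden \cite{Lorden}, and \emph{e-detectors} to Shin, Ramdas and Rinaldo \cite{SRR}. For bounded means, Ram and Ramdas \cite{RR} find the exact first-order delay of a mixture of constant bets. Their upper bound reduces to the hitting time of a random walk. Their lower bound uses a change of measure and a maximal strong law, and its constant is the divergence from the whole pre-change class, whereas $D^*$ is defined one observable at a time.

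In \emph{sequential testing}, Waudby-Smith, Sandoval and Jordan \cite{WSJ} derive optimal rejection times from sublinear regret, and \cite{ZSR} adapts their method. The lower bound in the multi-armed extension \cite{SWJ} uses optional stopping and Wald's identity. Ramdas \cite[Theorem 8.1]{Ramdas} obtains a lower bound from almost-sure growth rates and Fatou's lemma, and an upper bound by a separate argument from regret bounds. Wald's identity can also be adapted to the upper bound for eSCD. It does not directly give the lower bound, since the expected one-step log-growth of a mixture over observables can exceed $D^*$.

Our tools are classical: the \emph{exponential moment} estimate is Chernoff's method \cite{Chernoff}, and its use to control the maximum of a walk with negative drift is familiar from ruin and queueing theory \cite{Kingman}. The contribution is to reduce the whole theorem to this one estimate. The dependence of \emph{adaptive regret} on the horizon is studied in \cite{AKCV}, and Proposition~\ref{prop}(b) is in the spirit of the lower bounds there. Liu, Prinster and Orabona \cite{LPO} turn horizon-dependent regret into delay bounds that grow logarithmically with the changepoint, under a different false-alarm criterion.

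\subsection{Contributions}
\begin{itemize}
\item \textbf{A short proof of both bounds:} We prove the limit in \cite[Theorem 2]{ZSR}, with finite-sample bounds on both sides. The proof needs no optimal bet, numeraire property, optional stopping or law of large numbers.
\item \textbf{A weaker regret assumption:} The bets may depend on $\alpha$, and only long intervals matter. An explicit strategy meets this assumption.
\item \textbf{The role of the horizon:} Under horizon-dependent regret bounds, the limit holds for each fixed changepoint, but it can fail in the worst case over changepoints.
\end{itemize}

Section~\ref{sec:problem} recalls the model, Section~\ref{sec:guarantees} states the results, and Section~\ref{sec:conclusion} closes with an open question. The entire proof of the main theorem is Appendix~\ref{app:main}, which does not rely on the other appendices.

\section{Problem Definition}
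\label{sec:problem}
The setting is that of \cite{ZSR}.

\emph{1) Changepoint Model:} Let $O_1,\dots,O_n$ be Hermitian observables on $d$ qubits. Let $\mathcal S_0\neq\emptyset$ be the set of states $\rho$ with $\Tr(\rho O_i)\le0$ for all $i$, and let $\mathcal S_1$ consist of all other states. The state $\rho^t$ at time $t\ge1$ equals $\rho_0\in\mathcal S_0$ if $t<\nu$, and $\rho_1\in\mathcal S_1$ if $t\ge\nu$.

\emph{2) Universal Measurement Device:} The $t$-th system is rotated by a fresh, uniformly random local or joint Clifford unitary $U^t$, and is measured in the computational basis with outcome $X^t$. We write $H^t$ for the history up to time $t$. The classical shadow $\hat\rho^t$ is a fixed function of $(U^t,X^t)$ with mean $\rho^t$ \cite{HKP}. The estimates $\hat o_i^t=\Tr(O_i\hat\rho^t)$ are therefore independent of $H^{t-1}$, have means $\Tr(\rho^tO_i)$, and take finitely many values. Fix $l_i<0<u_i$ with $\hat o_i^t\in[l_i,u_i]$. We write $\hat o_i$ for a generic post-change estimate.

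\emph{3) Detection:} The bet $\lambda_i^t\in\Lambda_i$ is predictable, i.e., a function of $H^{t-1}$. In \cite{ZSR}, the range is $\Lambda_i=(-1/u_i,-1/l_i)$. We allow this interval, or any subinterval containing $0$ and a positive number. Thus $0<1+\lambda\hat o_i^t\le K$ for all $\lambda\in\Lambda_i$ and some constant $K$. The capitals earned on $[j,t]$ by the strategy and by a constant bet $\lambda$ are
\begin{align}
E_i^{j:t}=\prod_{s=j}^t(1+\lambda_i^s\hat o_i^s),\qquad E_i^{j:t}(\lambda)=\prod_{s=j}^t(1+\lambda\hat o_i^s),
\end{align}
with empty products equal to $1$. Given positive weights $w_i$ that sum to one, the eSCD statistic and alarm time are
\begin{align}
\label{eq:detector}
M^t=\sum_{i=1}^nw_i\sum_{j=1}^tE_i^{j:t},\qquad T=\inf\{t\ge1:M^t\ge1/\alpha\},
\end{align}
where $\alpha\in(0,1)$. Throughout, $b=\log(1/\alpha)$.

\emph{4) Performance Measures:} The average run length (ARL) is the mean $\E_{\rho_0}[T]$ when no change occurs. The delay at changepoint $\nu$ and the worst-case delay are
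\begin{align}
\tau_\nu(\rho_1)=\sup_{\rho_0\in\mathcal S_0}\operatorname{ess\,sup}\E_{\rho_0,\nu,\rho_1}\big[[T-\nu]_+\,\big|\,H^\nu\big],\qquad \tau^*(\rho_1)=\sup_{\nu\ge0}\tau_\nu(\rho_1).
\end{align}
We write $\E_{\rho_1}$ for the expectation when every state equals $\rho_1$, as is the case for $\nu=1$.

\section{Theoretical Guarantees}
\label{sec:guarantees}
\subsection{ARL Control}
For completeness, we first record the standard false-alarm guarantee \cite{SRR,ZSR}.

\begin{theorem}[ARL Control]
\label{th:arl}
For nonnegative predictable bets, $\E_{\rho_0}[T]\ge1/\alpha$ for every $\rho_0\in\mathcal S_0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:arl}.
\end{proof}
The sign condition, which is not stated in \cite{ZSR}, prevents the bettor from profiting from a negative pre-change mean. The efficiency guarantee below holds for bets of either sign.

\subsection{Efficiency}
Fix $\rho_1\in\mathcal S_1$, and define
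\begin{align}
D^*=D^*(\rho_1)=\max_{1\le i\le n}\ \sup_{\lambda\in\Lambda_i}\E_{\rho_1}[\log(1+\lambda\hat o_i)].
\end{align}
Let $i^*$ attain the maximum; the supremum need not be attained. The expectation vanishes at $\lambda=0$, where its slope is $\Tr(\rho_1O_i)$. Hence $0<D^*\le\log K$. As in \cite{ZSR}, the regret on $[j,t]$ and the strongly adaptive regret at horizon $h$ are
\begin{align}
\mathcal R^{j:t}=\sup_{\lambda\in\Lambda_{i^*}}\log E_{i^*}^{j:t}(\lambda)-\log\sum_{i=1}^nw_iE_i^{j:t},\qquad
\mathrm{SAR}(h,\Delta)=\max_{[j,j+\Delta]\subseteq[1,h]}\mathcal R^{j:j+\Delta}.
\end{align}
We call the strongly adaptive regret \emph{sublinear} if, for a deterministic function $r$, almost surely
\begin{align}
\label{eq:sar}
\mathrm{SAR}(h,\Delta)\le r(\Delta)=o(\Delta)\quad\text{for all }h.
\end{align}
The statement in \cite{ZSR} leaves the dependence on $h$ unspecified. Bounds that grow with $h$ are treated in Section~\ref{sec:horizon}.

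\begin{theorem}[Efficiency Guarantee]
\label{th:main}
If the weights and predictable bets have sublinear strongly adaptive regret, then
\begin{align}
\label{eq:limit}
\lim_{\alpha\to0^+}\frac{\tau^*(\rho_1)}{\log(1/\alpha)}=\frac1{D^*(\rho_1)}.
\end{align}
More precisely, for each $\epsilon\in(0,D^*/3)$ there is a constant $C_\epsilon$, independent of $\alpha$, $\nu$, the weights and the bets, such that
\begin{align}
\label{eq:finite}
\tau_\nu(\rho_1)\le\frac{b}{D^*-3\epsilon}+C_\epsilon
\qquad\text{and}\qquad
\tau^*(\rho_1)\ge\frac{b}{D^*+2\epsilon}-C_\epsilon.
\end{align}
The lower bound holds for all predictable bets. The upper bound holds whenever, almost surely,
\begin{align}
\label{eq:long}
\mathcal R^{\nu+1:\nu+k}\le\epsilon k\quad\text{for all integers }k\ge b/D^*.
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

In particular, \eqref{eq:limit} also holds for bets that depend on $\alpha$, provided that, for each $\epsilon$, condition \eqref{eq:long} holds for all $\nu$ once $\alpha$ is small enough. The proof applies unchanged to the CUSUM variant of \cite{ZSR} with threshold $1/\alpha$, in which the sum over $j$ in \eqref{eq:detector} is a maximum.

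\subsection{Betting Schemes with Horizon-Dependent Regret}
\label{sec:horizon}
The scheme proposed in \cite{ZSR} uses Coin Betting for Changing Environments (CBCE) \cite{JOWW}, and the regret bound given for it has the form
\begin{align}
\label{eq:cbce}
\mathcal R^{j:t}\le C\sqrt{(t-j+1)\log(t+1)}.
\end{align}
Theorem~\ref{th:main} covers schemes of this kind in two ways.

\begin{corollary}[Efficiency under Horizon-Dependent Regret]
\label{cor}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $\nu$. If $\mathcal R^{\nu+1:\nu+k}\le r_\nu(k)$ for a deterministic $r_\nu(k)=o(k)$, as is the case under \eqref{eq:cbce}, then $\tau_\nu(\rho_1)/b\to1/D^*$ as $\alpha\to0$.
\item[(b)] Suppose that a betting rule satisfies, for every $i$ and every outcome sequence,
\begin{align}
\label{eq:base}
\sup_{\lambda\in\Lambda_i}\log E_i^{j:t}(\lambda)-\log E_i^{j:t}\le g(h)\quad\text{for all }1\le j\le t\le h,
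\end{align}
where $0\le g(h)=o(h)$. If the rule, but not the statistic $M^t$, is restarted every $\lceil b\rceil$ steps, then \eqref{eq:limit} holds for every $\rho_1\in\mathcal S_1$. A rule with $g(h)=1+2\log(h+1)$ exists for every choice of the ranges $\Lambda_i$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

The next result explains why we work with condition \eqref{eq:long}.

\begin{proposition}
\label{prop}
Consider one qubit, the single Pauli observable $Z$, the range $\Lambda_1=[0,1/6]$, and any $\rho_1\in\mathcal S_1$.
\begin{enumerate}
\item[(a)] For every integer $\kappa\ge1$, there is a strategy, independent of $\alpha$, that satisfies \eqref{eq:cbce} for some $C$ and has $\limsup_{\alpha\to0}\tau^*(\rho_1)/b\ge\kappa$.
\item[(b)] No single strategy satisfies \eqref{eq:sar} for all pre-change states and changepoints.
\end{enumerate}
\end{proposition}
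\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

By (a), the worst-case limit \eqref{eq:limit} is false under any reading of ``sublinear'' that admits every strategy obeying \eqref{eq:cbce}. This is reflected in \cite[Corollary 1]{ZSR}, whose remainder series depends on $\nu$. By (b), the horizon-free reading \eqref{eq:sar} is sufficient but can be unattainable. Condition \eqref{eq:long} follows from \eqref{eq:sar} for small $\alpha$, gives the same conclusion, and is always attainable by Corollary~\ref{cor}(b).

\section{Conclusion}
\label{sec:conclusion}
We have derived the first-order delay of eSCD, from above and from below, from one moment estimate and two geometric series. The measurements enter only through the independence and boundedness of the estimates, so the proof also applies to classical bounded data streams. Proposition~\ref{prop}(a) concerns the bound \eqref{eq:cbce} and not the CBCE algorithm itself. We leave open whether CBCE without restarts satisfies \eqref{eq:limit}.

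\begin{thebibliography}{99}
\bibitem{ZSR} M. Zecchin, O. Simeone and A. Ramdas. Universal sequential changepoint detection of quantum observables via classical shadows. arXiv:2602.11846, version of February 2026.
\bibitem{HKP} H.-Y. Huang, R. Kueng and J. Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics} 16, 2020.
\bibitem{PZS} S. Park, M. Zecchin and O. Simeone. Adaptive prediction-powered AutoEval with reliability and efficiency guarantees. arXiv:2505.18659, 2025.
\bibitem{WSJ} I. Waudby-Smith, R. Sandoval and M. I. Jordan. Universal log-optimality for general classes of e-processes and sequential hypothesis tests. arXiv:2504.02818, 2025.
\bibitem{Lorden} G. Lorden. Procedures for reacting to a change in distribution. \emph{Annals of Mathematical Statistics} 42, 1971.
\bibitem{SRR} J. Shin, A. Ramdas and A. Rinaldo. E-detectors: A nonparametric framework for sequential change detection. \emph{New England Journal of Statistics in Data Science} 2, 2024.
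\bibitem{RR} A. Ram and A. Ramdas. Asymptotically optimal sequential change detection for bounded means. arXiv:2602.05272, 2026.
\bibitem{SWJ} R. J. Sandoval, I. Waudby-Smith and M. I. Jordan. Multi-armed sequential hypothesis testing by betting. arXiv:2603.17925, 2026.
\bibitem{Ramdas} A. Ramdas. Log-optimal two-sample testing by betting. arXiv:2611.19062, 2026.
\bibitem{Chernoff} H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Annals of Mathematical Statistics} 23, 1952.
\bibitem{Kingman} J. F. C. Kingman. A martingale inequality in the theory of queues. \emph{Proceedings of the Cambridge Philosophical Society} 60, 1964.
\bibitem{AKCV} D. Adamskiy, W. M. Koolen, A. Chernov and V. Vovk. A closer look at adaptive regret. \emph{Journal of Machine Learning Research} 17, 2016.
\bibitem{LPO} T. Liu, D. Prinster and F. Orabona. Monitoring for shifts at unknown times: Parameter-free conditional conformal martingales. arXiv:2610.17343, 2026.
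\bibitem{JOWW} K.-S. Jun, F. Orabona, S. Wright and R. Willett. Improved strongly adaptive online learning using coin betting. \emph{AISTATS}, 2017.
\bibitem{Cover} T. M. Cover. Universal portfolios. \emph{Mathematical Finance} 1, 1991.
\bibitem{HW} M. Herbster and M. K. Warmuth. Tracking the best expert. \emph{Machine Learning} 32, 1998.
\bibitem{BK} A. Blum and A. Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning} 35, 1999.
\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{th:arl}}
\label{app:arl}
Under $\rho_0$, each factor $1+\lambda_i^t\hat o_i^t$ has conditional mean at most $1$ given $H^{t-1}$. Hence $M^t-t$ is a supermartingale started at $0$. Stopping it at $T\wedge m$ gives
\[
\E_{\rho_0}[T]\ge\E_{\rho_0}[M^{T\wedge m}]\ge\mathbb P_{\rho_0}[T\le m]/\alpha.
\]
If $T$ is almost surely finite, let $m\to\infty$. Otherwise $\E_{\rho_0}[T]=\infty$. \qed

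\section{Proof of Theorem \ref{th:main}}
\label{app:main}
Write $D=D^*$, fix $\epsilon\in(0,D/3)$, and choose $\lambda^\circ\in\Lambda_{i^*}$ with $\E_{\rho_1}[\log(1+\lambda^\circ\hat o_{i^*})]\ge D-\epsilon$.

\medskip
\emph{One-step estimate:} There are $p,q\in(0,1)$ such that, for all $i$ and all $\lambda\in\Lambda_i$,
\begin{align}
\label{eq:step}
\E_{\rho_1}\left[\left(\frac{e^{D-2\epsilon}}{1+\lambda^\circ\hat o_{i^*}}\right)^{p}\right]\le q
\qquad\text{and}\qquad
\E_{\rho_1}\left[\left(\frac{1+\lambda\hat o_i}{e^{D+2\epsilon}}\right)^{p}\right]\le q.
\end{align}
To see this, let $Y$ be any of the variables
\[
D-2\epsilon-\log(1+\lambda^\circ\hat o_{i^*})\qquad\text{or}\qquad\log(1+\epsilon+\lambda\hat o_i)-D-2\epsilon.
\]
Since $\lambda^\circ$ is fixed and $1+\epsilon+\lambda\hat o_i\in[\epsilon,K+\epsilon]$, a single constant $A\ge\max\{1,\epsilon\}$ bounds every $|Y|$. Moreover, $\E_{\rho_1}[Y]\le-\epsilon$. For the first variable this is the choice of $\lambda^\circ$. For the second, it follows from
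\[
\log(1+\epsilon+\lambda\hat o_i)\le\epsilon+\log\Big(1+\frac{\lambda}{1+\epsilon}\,\hat o_i\Big),\qquad\frac\lambda{1+\epsilon}\in\Lambda_i.
\]
Take $p=\epsilon/(2A^2)$. As $e^y\le1+y+y^2$ for $|y|\le1$, we get
\[
\E_{\rho_1}[e^{pY}]\le1-p\epsilon+p^2A^2=1-p\epsilon/2=:q,
\]
which implies \eqref{eq:step}.

\medskip
\emph{Upper bound:} Fix $\rho_0$ and $\nu$, and assume \eqref{eq:long}. The estimates after time $\nu$ are i.i.d.\ and independent of $H^\nu$. By the first inequality in \eqref{eq:step}, the series
\[
W=\sum_{k\ge0}\left(\frac{e^{(D-2\epsilon)k}}{E_{i^*}^{\nu+1:\nu+k}(\lambda^\circ)}\right)^{p}
\qquad\text{satisfies}\qquad
\E_{\rho_0,\nu,\rho_1}[W\mid H^\nu]\le\sum_{k\ge0}q^k=\frac1{1-q}.
\]
Let $k\ge0$ be any integer with $\nu+k<T$. If $k\ge b/D$, then
\[
\log E_{i^*}^{\nu+1:\nu+k}(\lambda^\circ)\le\log M^{\nu+k}+\mathcal R^{\nu+1:\nu+k}\le b+\epsilon k.
\]
The logarithm of the $k$-th term of $W$ is at most $W$, so $p\,((D-3\epsilon)k-b)\le W$. This also holds if $k<b/D$, since the left side is then negative. Thus every such $k$ is at most $(b+W/p)/(D-3\epsilon)$, and
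\begin{align}
\label{eq:late}
[T-\nu]_+\le1+\frac{b+W/p}{D-3\epsilon}.
\end{align}

\medskip
\emph{Lower bound:} Let $\nu=1$. Regard $E_i^{j:t}$ as a product of $t$ factors with predictable bets, the first $j-1$ bets being zero. Apply the second inequality in \eqref{eq:step} to these factors, conditioning in turn on $H^{t-1},\dots,H^0$. It follows that the series
\[
V=\sum_{t\ge1}\sum_{i=1}^n\sum_{j=1}^t\left(\frac{E_i^{j:t}}{e^{(D+2\epsilon)t}}\right)^{p}
\qquad\text{satisfies}\qquad
\E_{\rho_1}[V]\le n\sum_{t\ge1}tq^t\le\frac n{(1-q)^2}.
\]
If $T<\infty$, then $w_i\le1$ and $(x+y)^p\le x^p+y^p$ give
\[
e^{pb}\le(M^T)^p\le\sum_{i=1}^n\sum_{j=1}^T(E_i^{j:T})^p\le e^{p(D+2\epsilon)T}\,V.
\]
Taking logarithms and using $\log V\le V$, we obtain
\begin{align}
\label{eq:early}
T\ge\frac{b-V/p}{D+2\epsilon},
\end{align}
which is also true if $T=\infty$.

\medskip
\emph{The limit:} Take the conditional expectation of \eqref{eq:late} and the expectation of \eqref{eq:early}. Since $\tau^*(\rho_1)\ge\tau_1(\rho_1)\ge\E_{\rho_1}[T]-1$, both bounds in \eqref{eq:finite} hold with
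\[
C_\epsilon=1+\frac{n}{p(1-q)^2(D-3\epsilon)}.
\]
Under \eqref{eq:sar}, we have $\mathcal R^{\nu+1:\nu+k}\le r(k-1)=o(k)$, so \eqref{eq:long} holds for all $\nu$ once $b$ is large. Divide \eqref{eq:finite} by $b$, let $b\to\infty$, and then let $\epsilon\to0$. This proves \eqref{eq:limit}. \qed

\section{Proof of Corollary \ref{cor}}
\label{app:cor}
\emph{Part (a):} Condition \eqref{eq:long} holds at the given $\nu$ for large $b$, which gives the upper bound. For the lower bound, \eqref{eq:early} is a pathwise inequality and holds for any changepoint. Each term of $V$ now has at most $\nu$ pre-change factors, which we bound by $K$ in place of $q$. Hence $\E_{\rho_0,\nu,\rho_1}[V]\le(K/q)^\nu n/(1-q)^2$, and the claim follows from $\tau_\nu(\rho_1)\ge\E_{\rho_0,\nu,\rho_1}[T]-\nu$.

\medskip
\emph{Part (b):} Let $h=\lceil b\rceil$. The restarts cut an interval of $k$ steps into at most $k/h+2$ pieces, and \eqref{eq:base} applies to each. For $k\ge b/D^*$ and every $\nu$, therefore,
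\[
\frac{\mathcal R^{\nu+1:\nu+k}}k\le\frac{g(h)}h+\frac{D^*}{b}\Big(2g(h)+\log\frac1{w_{i^*}}\Big).
\]
The right side tends to $0$ as $\alpha\to0$, so \eqref{eq:finite} yields \eqref{eq:limit}.

To exhibit a rule, we combine the universal portfolio \cite{Cover} with fixed-share updates \cite{HW,AKCV}; see \cite{LPO} for a related construction. Drop the index $i$, let $\pi^1$ be the uniform distribution on $\Lambda$, and set
\begin{align}
\label{eq:share}
\lambda^t=\int\lambda\,\pi^t(\mathrm d\lambda),\qquad
\pi^{t+1}(\mathrm d\lambda)=\frac t{t+1}\,\frac{1+\lambda\hat o^t}{1+\lambda^t\hat o^t}\,\pi^t(\mathrm d\lambda)+\frac{\pi^1(\mathrm d\lambda)}{t+1}.
\end{align}
Each $\pi^t$ is a probability distribution, and $\pi^j\ge\pi^1/j$. Keeping only the first term of the update at times $j,\dots,t$ and integrating gives
\[
E^{j:t}\ge\frac1{t+1}\int E^{j:t}(\lambda)\,\pi^1(\mathrm d\lambda).
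\]
We bound the integral as in \cite{BK}. Let $k=t-j+1$ and $\lambda\in\Lambda$. The bets $(k\lambda+\lambda')/(k+1)$ with $\lambda'\in\Lambda$ have total mass $1/(k+1)$ under $\pi^1$. Each earns at least $(k/(k+1))^kE^{j:t}(\lambda)\ge E^{j:t}(\lambda)/e$. The regret on $[j,t]$ is thus at most $1+2\log(t+1)$. \qed

\section{Proof of Proposition \ref{prop}}
\label{app:prop}
Here the qubit is measured in a uniformly random Pauli basis. The estimate $\hat o^t$ is $\pm3$ in the $Z$ basis and $0$ otherwise, so it vanishes with probability $2/3$ in every state. Take $\rho_0=I/2$, under which $3$ and $-3$ each have probability $1/6$. All capital factors lie in $[1/2,3/2]$.

\medskip
\emph{Part (a):} Let $\nu_s=2^{2^s}$ for $s\ge0$. Run the rule \eqref{eq:share} in the background and play its bets, except that the bet is $0$ whenever $\nu_s<t\le\nu_s+\kappa2^s$ for some $s$. At most $2\kappa\log_2t$ bets are altered by time $t$, and each adds at most $\log(3/2)$ to the regret. Hence $\mathcal R^{j:t}\le C'\log(t+1)$ for some $C'$. We also have $\mathcal R^{j:t}\le(t-j+1)\log3$, and the geometric mean of these two bounds gives \eqref{eq:cbce}.

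Now take $\nu=\nu_s$ and $1/\alpha=2\nu_s$, with $s$ so large that $\kappa2^s<\nu_s$. With positive probability, $\hat o^1=\dots=\hat o^\nu=0$. On this event, $M^t=t<1/\alpha$ for all $t\le\nu+\kappa2^s$. Therefore $\tau^*(\rho_1)\ge\kappa2^s$, while $b=(2^s+1)\log2$. Letting $s\to\infty$ proves the claim.

\medskip
\emph{Part (b):} Suppose that \eqref{eq:sar} holds. As the changepoint can be arbitrarily late, it also holds almost surely when every state is $\rho_0$. Choose $k$ with $k\log(3/2)-r(k-1)\ge\log2$. The capital $E$ earned on any $k$ consecutive steps has mean $1$ under $\rho_0$. By comparison with the bet $1/6$, we have $E\ge2$ whenever all $k$ estimates equal $3$, an event of probability $6^{-k}$. The function $x-1-\log x$ is nonnegative, and is at least $1-\log2$ for $x\ge2$. Hence $\E_{\rho_0}[\log E]\le-6^{-k}(1-\log2)$. Summing over $m$ blocks and comparing with the bet $0$ gives
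\[
r(mk-1)\ge-\E_{\rho_0}[\log E^{1:mk}]\ge m\,6^{-k}(1-\log2)
\]
for every $m$, which contradicts $r(\Delta)=o(\Delta)$. \qed

\end{document}
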